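\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\ph}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\newcommand{\h}{\hfill$\square$\medskip}
\newcommand{\pf}{\noindent{\bf Proof.} }
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
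\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\large\bf Necessary and Sufficient Conditions for Convex and Convexified\\
Coderivative Calculus in Banach Spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
Nam, Hoang and Rector proved a sum rule for Clarke coderivatives in reflexive
spaces under a convexified normal compactness assumption and a qualification
condition. We prove this rule in arbitrary Banach spaces with both assumptions
weakened, and we show that the new assumptions are necessary. Given one mapping
and the Clarke coderivative of the other, the rule in its product form holds for
all choices of the second mapping if and only if the first is normally compact
relative to an explicit cone and the sum of the coderivatives has weak$^*$ closed
graph. This equivalence is valid in infinite dimensions under a mild
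nondegeneracy condition. In reflexive spaces we deduce which nondegenerate
mappings satisfy the original sum rule with every qualified summand: they are
the mappings that are partially sequentially normally compact together with their
Clarke tangent cones. We also prove a converse to the subdifferential formula for
convex optimal value functions.

\medskip\noindent{\bf Key words.} Clarke coderivative, sum rule, normal
compactness, qualification condition, optimal value function.}

\section{Introduction}

A generalized derivative is useful to the extent that it can be computed from the
pieces of a problem. Sum rules have therefore been central to nonsmooth analysis
since the work of Moreau and Rockafellar on convex functions, and they kept this
place in the theories of Clarke \cite{c} and Mordukhovich \cite{m}. In infinite
dimensions such rules usually carry two assumptions: a \emph{qualification
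condition} on singular normals, and a \emph{normal compactness} property that
keeps unit normals from vanishing in weak$^*$ limits.

Nam, Hoang and Rector \cite{nhr} used Mordukhovich's constructions to obtain two
results of this kind. The first, \cite[Theorem 3.8]{nhr}, computes the
subdifferential of a convex optimal value function. The second,
\cite[Theorem 4.3]{nhr}, is the basis of their convexified calculus. It gives the
sum rule
\begin{equation}\label{sum0}
D^*_C(F+G)(\ox,\oy+\bar z)(y^*)\subseteq
D^*_CF(\ox,\oy)(y^*)+D^*_CG(\ox,\bar z)(y^*)
\end{equation}
for closed-graph mappings between reflexive spaces. The assumptions are that the
decomposition mapping is inner semicontinuous, that $F$ has a convexified
compactness property called PSCNC, and that
\begin{equation}\label{qc}
D^*_CF(\ox,\oy)(0)\cap\big(-D^*_CG(\ox,\bar z)(0)\big)=\{0\}.
\end{equation}

Several other sufficient conditions are known. Jourani and Thibault
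\cite{jt1,jt2} developed subdifferential and coderivative calculus in Banach spaces
through Ioffe's approximate constructions and variants of the compactly
epi-Lipschitzian property of Borwein and Str\'ojwas \cite{bs}. For Clarke normals,
the work closest to ours is that of Bivas, Krastanov and Ribarska
\cite{bkr1,bkr2}. They prove the intersection rule for tangentially transversal
sets with transversal Clarke tangent cones, and in particular under the analogue
of \eqref{qc} when one set is epi-Lipschitz-like
\cite[Theorem 3.10 and Corollary 3.18]{bkr2}. Necessity has been studied for
compactness assumptions in criteria of metric regularity \cite{i} and for
interiority conditions in convex analysis \cite{et}. We know of no earlier
converse to \eqref{sum0}.

The purpose of this paper is to determine exactly what \eqref{sum0} requires. Let
$L$ be the cone on the left side of \eqref{qc}. We allow $L\ne\{0\}$ and introduce
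normal compactness \emph{relative to} $L$. Together with a closedness condition,
it yields the sum rule in all Banach spaces (Theorem \ref{suff}). Our main result,
Theorem \ref{main}, shows that these two conditions are also necessary for the
product form of the rule when $G$ is known only through its Clarke coderivative.
Theorem \ref{univ} then identifies the weakest assumption on $F$ that can replace
PSCNC in \cite[Theorem 4.3]{nhr}.

Section 2 collects the notation and the known facts that we use. Section 3 treats
convex optimal value functions. In Section 4 we prove the convexified sum rule in
Banach spaces, and in Section 5 we prove its converses.

\section{Definitions and preliminaries}

All spaces are real Banach spaces, and products carry the sum norm. Closed balls
are denoted by $\B(e;r)$, and closed unit balls by $\B$ and $\B^*$. The polar of a
cone $K\subseteq E$ is $K^\circ:=\{e^*\mid\la e^*,e\ra\le0\text{ for all }e\in K\}$.
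The polar of a cone in $E^*$ is taken in $E$. For $K\subseteq X\times Y$, the set
$\dom K$ is the projection of $K$ on $X$. A space is \emph{weakly compactly
generated} (WCG) if it is the closed span of a weakly compact set. Reflexive spaces
and separable spaces are WCG. By the Josefson--Nissenzweig theorem
\cite[Chapter XII]{d}, the dual of every infinite-dimensional Banach space contains
a weak$^*$ null sequence of unit vectors.

Let $\bar e\in\Omega\subseteq E$ and $d_\Omega:=\dist(\cdot;\Omega)$. The
\emph{Clarke tangent cone} $T_C(\bar e;\Omega)$ consists of all $v$ such that,
whenever $e_k\to\bar e$ in $\Omega$ and $0<t_k\to0$, there are $v_k\to v$ with
$e_k+t_kv_k\in\Omega$. Its polar is the \emph{Clarke normal cone}
$N_C(\bar e;\Omega)$. In terms of the Clarke directional derivative and
subdifferential, one has \cite[Section 2.4]{c}
\begin{equation}\label{cones}
T_C(\bar e;\Omega)=\{v\mid d^\circ_\Omega(\bar e;v)=0\},\qquad
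N_C(\bar e;\Omega)=\cl^*\bigcup_{\lambda\ge0}\lambda\,\partial_Cd_\Omega(\bar e).
\end{equation}
Replacing a point by a point of $\Omega$ that is nearest to it up to $t^2$ shows that
\begin{equation}\label{dcirc}
d^\circ_\Omega(\bar e;v)=\limsup_{e\to\bar e,\ e\in\Omega,\ t\downarrow0}
t^{-1}d_\Omega(e+tv).
\end{equation}
Let $T(e;\Omega):=\{v\mid\liminf_{t\downarrow0}t^{-1}d_\Omega(e+tv)=0\}$ be the
contingent cone. For closed $\Omega$, Treiman's theorem (\cite{t}; see also
\cite[Theorem 1.9]{m}) states that
\begin{equation}\label{treiman}
\big[\dist(v;T(e;\Omega))\to0\text{ as }e\to\bar e\text{ in }\Omega\big]
\Longrightarrow v\in T_C(\bar e;\Omega).
\end{equation}

The \emph{Fr\'echet normal cone} $\widehat N(e;\Omega)$ consists of all $e^*$ with
$\la e^*,e'-e\ra\le o(\|e'-e\|)$ for $e'\in\Omega$. If $E$ is Asplund and $\Omega$
is closed, the \emph{Mordukhovich normal cone} $N(\bar e;\Omega)$ consists of the
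weak$^*$ limits of sequences $e_k^*\in\widehat N(e_k;\Omega)$ with $e_k\to\bar e$,
and
\begin{equation}\label{clco}
N_C(\bar e;\Omega)=\cl^*\co N(\bar e;\Omega);
\end{equation}
see \cite[Theorem 3.57]{m}. In reflexive spaces the closure may be taken in norm.
For a closed convex set in any Banach space, $N$ denotes the normal cone of convex
analysis. Such a set is \emph{sequentially normally compact} (SNC) at $\bar e$ if
every weak$^*$ null sequence $e_k^*\in N(e_k;\Omega)$ with $e_k\to\bar e$ in
$\Omega$ is norm null.

Let $F\colon X\tto Y$ and $\bar a=(\ox,\oy)\in\gph F$. The \emph{Clarke
coderivative} is
$$
D^*_CF(\bar a)(y^*):=\{x^*\mid(x^*,-y^*)\in N_C(\bar a;\gph F)\}.
$$
Suppose that the spaces are Asplund and the graph is closed, and consider sequences
\begin{equation}\label{seq}
(x_k^*,y_k^*)\in\widehat N(a_k;\gph F),\qquad a_k\to\bar a,\qquad
x_k^*\xrightarrow{w^*}x^*,\qquad\|y_k^*\|\to0.
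\end{equation}
The limits $x^*$ form the value $D^*_MF(\bar a)(0)$ of the \emph{mixed
coderivative}. The mapping is \emph{partially sequentially normally compact} (PSNC)
at $\bar a$ if \eqref{seq} with $x^*=0$ implies $\|x_k^*\|\to0$. The PSCNC property
of \cite{nhr} is the same implication with $\co N$ in place of $\widehat N$.

\section{Convex Subdifferential Calculus and Normal Compactness}

In this section we show that normal compactness cannot be weakened in the convex
result of \cite{nhr}. We begin with a lemma that will be used again in Section 5.
Its proof is a gliding hump argument of the kind used for weak$^*$ basic sequences
\cite{jr}.

\begin{Lemma}\label{hump}
Let $E$ be WCG, let $e_k^*\xrightarrow{w^*}0$ with $\|e_k^*\|=1$, and let
$0\le\alpha_k\to0$. After passing to a subsequence and relabeling, one has
$\alpha_k\le100^{-k}$ for all $k$, and the set
$\{e\in E\mid10^k\la e_k^*,e\ra\to+\infty\}$ is dense in $E$.
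\end{Lemma}
\pf Put $E_0:=\bigcap_k\ker e_k^*$. The space $E/E_0$ is generated by a weakly
compact set. The functionals $e_k^*$ separate the points of this set, so it is
weakly metrizable and hence weakly separable. Thus $E/E_0$ is separable, and there
are $h_i\in E$ such that $\bigcup_i(h_i+E_0)$ is dense. Choose inductively the
subsequence and unit vectors $g_k$ so that
$$
\alpha_k\le100^{-k},\qquad\la e_k^*,g_k\ra\ge\tfrac12,\qquad
|\la e_k^*,h_i\ra|+|\la e_k^*,g_i\ra|\le100^{-k}\quad\text{for }i<k.
$$
For $g:=\sum_{i\ge1}8^{-i}g_i$ we have
$\la e_k^*,g\ra\ge8^{-k}(\frac12-\frac17)-100^{-k}$. Hence the set in question
contains $h_i+E_0+\eta g$ for all $i$ and all $\eta>0$. \h

Given $F\colon X\tto Y$ and $\ph\colon X\times Y\to(-\infty,\infty]$, put
$\mu(x):=\inf\{\ph(x,y)\mid y\in F(x)\}$. For convex $\ph$, the singular
subdifferential $\partial^\infty\ph$ is the normal cone to $\dom\ph$.

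\begin{Theorem}\label{convex}
Let $X$ and $Y$ be WCG, let $F\colon X\tto Y$ have closed convex graph, and let
$(\ox,\oy)\in\gph F$ with $\dom F\ne\{\ox\}$. The following are equivalent:

{\rm(i)} $\gph F$ is SNC at $(\ox,\oy)$.

{\rm(ii)} The formula
\begin{equation}\label{value}
\partial\mu(\ox)=\bigcup_{(x^*,y^*)\in\partial\ph(\ox,\oy)}
\big[x^*+D^*_CF(\ox,\oy)(y^*)\big]
\end{equation}
holds for every lower semicontinuous convex $\ph$ such that $\mu>-\infty$,
$\mu(\ox)=\ph(\ox,\oy)<\infty$, and
$\partial^\infty\ph(\ox,\oy)\cap[-N((\ox,\oy);\gph F)]=\{0\}$.
\end{Theorem}
\pf The implication (i)$\Rightarrow$(ii) follows from known results in any Banach
spaces. By \cite[Theorems 2.2(i) and 2.5]{mn}, one has
$0\in\operatorname{int}(\Omega_1-\Omega_2)$ whenever two closed convex sets satisfy
$N(e;\Omega_1)\cap[-N(e;\Omega_2)]=\{0\}$ at a common point $e$ where one of them is
SNC. For $\epi\ph$ and $\gph F\times\R$ this gives
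$0\in\operatorname{int}(\dom\ph-\gph F)$. The sum rule of \cite{ab} therefore
applies to $\ph$ and the indicator function of $\gph F$. Since
$x^*\in\partial\mu(\ox)$ exactly when $(x^*,0)$ is a subgradient of their sum at
$(\ox,\oy)$, we obtain \eqref{value}.

Suppose that (i) fails, and take $(\ox,\oy)=0$. There are $e_k\to0$ in $\gph F$ and
unit normals $e_k^*\in N(e_k;\gph F)$ with $e_k^*\xrightarrow{w^*}0$. Apply Lemma
\ref{hump} with $\alpha_k:=\la e_k^*,e_k\ra=\sup_{\gph F}e_k^*$. Choose
$a^*\in X^*$ that is positive at some point of $\dom F$, put $b^*:=(a^*,0)$, and let
$\ph$ be the indicator function of
$$
\Theta:=\{e\in X\times Y\mid\la10^{-k}b^*-e_k^*,e\ra\le100^{-k}\text{ for all }k\}.
$$
If $e$ belongs to the dense set of the lemma, the left sides of these inequalities
are negative for large $k$, so $te\in\Theta$ for small $t>0$. Thus
$\partial\ph(0)=\partial^\infty\ph(0)=N(0;\Theta)=\{0\}$, and $\ph$ meets the
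requirements in (ii). The right side of \eqref{value} equals $N(0;\dom F)$, which
does not contain $a^*$. On the other hand, every $e\in\Theta\cap\gph F$ satisfies
$\la b^*,e\ra\le2\cdot10^{-k}$ for all $k$. Since $\mu$ is the indicator function
of $\dom(\Theta\cap\gph F)$, we get $a^*\in\partial\mu(0)$, and (ii) fails. \h

\section{Convexified Coderivative Calculus in Banach Spaces}

From now on, \emph{$F\colon X\tto Y$ and $G\colon X\tto Z$ are closed-graph mappings
between arbitrary Banach spaces}. After a translation all reference points are the
origin, and we omit them from the notation. Thus $0\in F(0)$, $0\in G(0)$, and
$D_C^*F(y^*)$ means $D_C^*F(0,0)(y^*)$. We write $T_F$ and $N_F$ for the Clarke
tangent and normal cones to $\gph F$ at the origin. Since
$D_C^*F(0)=(\dom T_F)^\circ$, the cone in \eqref{qc} and its polar are
\begin{equation}\label{L}
L:=D_C^*F(0)\cap(-D_C^*G(0)),\qquad L^\circ=\cl(\dom T_F-\dom T_G).
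\end{equation}
Let $M$ be the graph of the mapping $(F,G)(x):=F(x)\times G(x)$, and put
$$
\Sigma:=\{(x_1^*+x_2^*,y^*,z^*)\mid(x_1^*,y^*)\in N_F,\ (x_2^*,z^*)\in N_G\}.
$$
Then $\Sigma^\circ=\{(u,v,w)\mid(u,v)\in T_F,\ (u,w)\in T_G\}$. The inclusion
$N_C(0;M)\subseteq\Sigma$ is the \emph{product rule}
\begin{equation}\label{prod}
D_C^*(F,G)(y^*,z^*)\subseteq D_C^*F(y^*)+D_C^*G(z^*)
\quad\text{for all }y^*\in Y^*,\ z^*\in Z^*.
\end{equation}
When $Z=Y$, put $\Gamma:=\{(x^*,y^*)\mid(x^*,y^*,y^*)\in\Sigma\}$. The inclusion
$N_{F+G}\subseteq\Gamma$ is the \emph{sum rule}
\begin{equation}\label{sum}
D_C^*(F+G)(y^*)\subseteq D_C^*F(y^*)+D_C^*G(y^*)\quad\text{for all }y^*\in Y^*.
\end{equation}
As in \cite{nhr}, the decomposition mapping
$S(x,s):=\{(y,z)\in F(x)\times G(x)\mid y+z=s\}$ is called \emph{inner
semicontinuous} if every sequence $(x_k,s_k)\to0$ in $\gph(F+G)$ has a subsequence
along which $\dist(0;S(x_k,s_k))\to0$.

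Rule \eqref{prod} is the special case of \eqref{sum} for $F\times\{0\}$ and
$\{0\}\times G$, where inner semicontinuity is automatic. Conversely, \eqref{prod}
implies \eqref{sum} when $S$ is inner semicontinuous, by \eqref{cones} and
inequality \eqref{image} below. So \eqref{prod} is the form of the sum rule that
needs no assumption on $S$.

Outside Asplund spaces there may be too few Fr\'echet normals. We therefore replace
single functionals by sets of functionals. For a nonempty weak$^*$ compact convex
set $W\subseteq X^*$, let $s_W(u):=\max_{x^*\in W}\la x^*,u\ra$. By separation,
\begin{equation}\label{sep}
\dist(0;W)=\sup_{\|u\|\le1}\big(-s_W(-u)\big).
\end{equation}

\begin{Definition}\label{def}{\rm
(i) A nonempty weak$^*$ compact convex set $W\subseteq\B^*\subseteq X^*$ is an
\emph{$\ve$-normal set} to $F$ at $a=(x,y)\in\gph F$ if
\begin{equation}\label{normalset}
s_W(x-x')+\ve\|a'-a\|\ge0\quad\text{for all }a'=(x',y')\in\gph F\text{ near }a.
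\end{equation}

(ii) Let $L\subseteq X^*$ be a weak$^*$ closed convex cone. An \emph{$L$-sequence}
is a sequence of $\ve_k$-normal sets $W_k$ at points $a_k\to0$, with $0<\ve_k\to0$,
such that
$$
\limsup_{k\to\infty}s_{W_k}(u)\le0\quad\text{for all }u\in L^\circ.
$$
We say that $F$ is \emph{PSNC relative to $L$}, or \emph{$L$-PSNC}, if
$\dist(0;W_k)\to0$ for every $L$-sequence.

(iii) We say that $F$ is \emph{Clarke PSNC} if the conditions
$(x_k^*,y_k^*)\in N_F$, $x_k^*\xrightarrow{w^*}0$ and $\|y_k^*\|\to0$ imply
$\|x_k^*\|\to0$.}
\end{Definition}

Property (iii) depends only on the cone $T_F$. The next proposition relates both
properties to familiar ones. Its second part covers Lipschitz-like mappings,
mappings with compactly epi-Lipschitzian graph, and all mappings on a
finite-dimensional space $X$.

\begin{Proposition}\label{compare}
{\rm(i)} If $X$ and $Y$ are Asplund, then $F$ is $L$-PSNC if and only if $F$ is PSNC
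and $D_M^*F(0)\cap L=\{0\}$.

{\rm(ii)} Suppose that there are $\ell,\delta>0$ and a compact set $P\subseteq X$
with the following property: for all $(x,y)\in\gph F\cap\delta\B$, $t\in(0,\delta)$
and $u\in\B$, some $p\in P$ satisfies $F(x+t(u+p))\cap\B(y;t\ell)\ne\emptyset$. Then
$F$ is $\{0\}$-PSNC. If $P=\{0\}$, then $F$ is $L$-PSNC for every $L$.

{\rm(iii)} If $X$ and $Y$ are reflexive and $F$ is PSCNC, then $F$ is $\{0\}$-PSNC
and Clarke PSNC.
\end{Proposition}
\pf (i) Let $F$ be $L$-PSNC, and take sequences \eqref{seq} with $x^*\in L$, scaled
so that $\|x_k^*\|\le1$. The sets $\{x_k^*\}$ form an $L$-sequence with
$\ve_k=\|y_k^*\|+1/k$. Thus $\|x_k^*\|\to0$, which gives both conditions.

Conversely, suppose that an $L$-sequence at points $a_k=(x_k,y_k)$ satisfies
$\inf_k\dist(0;W_k)>0$. The convex Lipschitz function
\begin{equation}\label{psi}
\psi_k(a):=s_{W_k}(x_k-x)+\ve_k\|a-a_k\|,\qquad a=(x,y),
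\end{equation}
has a local minimum on $\gph F$ at $a_k$, and all its subgradients lie in
$(-W_k)\times\{0\}+\ve_k\B^*$. The fuzzy sum rule \cite[Theorem 2.33]{m} therefore
gives Fr\'echet normals $(x_k^*,y_k^*)$ to $\gph F$, at points tending to $0$, whose
distance from $W_k\times\{0\}$ tends to $0$. The dual ball of an Asplund space is
weak$^*$ sequentially compact, so we may assume that $x_k^*\xrightarrow{w^*}x^*$.
Then $x^*\in D_M^*F(0)$ and $x^*\in L^{\circ\circ}=L$, while
$\liminf\|x_k^*\|>0$. So one of the two conditions fails.

(ii) Take an $L$-sequence. For large $k$, the assumption, \eqref{normalset},
subadditivity and \eqref{sep} give
$$
\dist(0;W_k)\le\max_{p\in P}s_{W_k}(-p)+\ve_k\big(1+\ell+\max_{p\in P}\|p\|\big).
$$
This settles the case $P=\{0\}$. If $L=\{0\}$, the upper limit of the first term is
nonpositive, since $L^\circ=X$, the set $P$ is compact, and each $s_{W_k}$ is
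$1$-Lipschitz.

(iii) PSCNC implies PSNC, so (i) applies. By \eqref{clco}, a sequence in $N_F$
differs by a norm null sequence from a sequence in $\co N(0;\gph F)$. Hence PSCNC,
used with $a_k=0$, gives the Clarke PSNC property. \h

The next lemma follows the usual route to metric qualification conditions, through
Ekeland's principle and exact penalization; cf.\ \cite{i,jt1}. The additional step
is the construction of normal sets by an infimal convolution.

\begin{Lemma}\label{bound}
If $F$ is $L$-PSNC for the cone $L$ in \eqref{L}, then
$\partial_Cd_M(0)\subseteq\Sigma$.
\end{Lemma}
\pf In $E:=X\times Y\times X\times Z$, put $\Omega:=\gph F\times\gph G$,
$A(x_1,y,x_2,z):=x_2-x_1$, and $\Omega_0:=\Omega\cap\ker A$. We claim that, for some
$\kappa>0$,
\begin{equation}\label{eb}
d_{\Omega_0}(e)\le\kappa\|Ae\|\quad\text{for all }e\in\Omega\text{ near }0.
\end{equation}
Otherwise there are $e_k'\to0$ in $\Omega$ with $d_{\Omega_0}(e_k')>k\|Ae_k'\|$.
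Ekeland's principle gives $e_k\in\Omega$ with $\|e_k-e_k'\|\le k\|Ae_k'\|$ that
minimizes $e\mapsto\|Ae\|+k^{-1}\|e-e_k\|$ on $\Omega$. Since
$\|e_k-e_k'\|<d_{\Omega_0}(e_k')\le\|e_k'\|$, we have $Ae_k\ne0$ and $e_k\to0$. The
minimized function is $2$-Lipschitz, so
\begin{equation}\label{pen}
\|Ae\|-\|Ae_k\|+k^{-1}\|e-e_k\|+2d_\Omega(e)\ge0\quad\text{for all }e\in E.
\end{equation}

Put $g_k:=Ae_k/\|Ae_k\|$ and define the $1$-Lipschitz sublinear functions
\begin{align*}
n_k(u)&:=\max\{\la x^*,u\ra\mid x^*\in\B^*,\ \la x^*,g_k\ra\ge\tfrac12\},&&u\in X,\\
\theta_k(\omega)&:=\sup\{d_\Omega^\circ(e;\omega)\mid\|e\|\le\|e_k\|+1/k\},
&&\omega\in E.
\end{align*}
If $\|u\|\le\|Ae_k\|/4$, a unit functional norming $Ae_k+u$ is at least $1/2$ at
$g_k$, and hence $\|Ae_k+u\|-\|Ae_k\|\le n_k(u)$. By Lebourg's mean value theorem,
$d_\Omega(e+\omega)\le\theta_k(\omega)$ for $e\in\Omega$ near $e_k$ and small
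$\omega$. Write $e_k=(a_k,b_k)$ with $a_k=(x_k,y_k)\in\gph F$, and apply \eqref{pen}
at $(a,b_k)+\omega$. We find $\rho_k>0$ such that
\begin{equation}\label{local}
n_k(x_k-x+A\omega)+k^{-1}\big(\|a-a_k\|+\|\omega\|\big)+2\theta_k(\omega)\ge0
\end{equation}
whenever $a=(x,y)\in\gph F\cap\B(a_k;\rho_k)$ and $\|\omega\|\le\rho_k$. Now define
$$
q_k(u,\omega):=n_k(u+A\omega)+2k^{-1}\|\omega\|+2\theta_k(\omega),\qquad
s_k(u):=\inf_{\omega\in E}q_k(u,\omega).
$$
For $a=a_k$, inequality \eqref{local} extends to all $\omega$ by homogeneity.
Therefore
\begin{equation}\label{coerc}
q_k(u,\omega)\ge k^{-1}\|\omega\|-\|u\|\quad\text{for all }u\in X,\ \omega\in E.
\end{equation}
So $s_k$ is finite and sublinear, and $s_k\le n_k\le\|\cdot\|$. Thus $s_k=s_{W_k}$
for a nonempty weak$^*$ compact convex set $W_k\subseteq\B^*$.

Let $a=(x,y)\in\gph F\cap\B(a_k;\rho_k/k)$. Using \eqref{local} for
$\|\omega\|\le\rho_k$ and \eqref{coerc} for $\|\omega\|>\rho_k$, we get
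$s_k(x_k-x)\ge-k^{-1}\|a-a_k\|$. Hence $W_k$ is a $k^{-1}$-normal set at $a_k$. If
$\omega\in T_F\times T_G=T_C(0;\Omega)$, then the upper semicontinuity of
$d_\Omega^\circ(\cdot;\omega)$ gives
$$
\limsup_{k\to\infty}s_k(-A\omega)\le
\limsup_{k\to\infty}\big(2k^{-1}\|\omega\|+2\theta_k(\omega)\big)
\le2d_\Omega^\circ(0;\omega)=0.
$$
These vectors $-A\omega$ are dense in $L^\circ$ by \eqref{L}, and each $s_k$ is
$1$-Lipschitz. So $(W_k)$ is an $L$-sequence. But
$s_k(-g_k)\le n_k(-g_k)\le-1/2$, and hence $\dist(0;W_k)\ge1/2$. This contradiction
proves \eqref{eb}.

Applying \eqref{eb} at points of $\Omega$ that are almost nearest to $(x,y,x,z)$, we
obtain
$$
d_M(x,y,z)\le(1+\kappa)\big(d_{\gph F}(x,y)+d_{\gph G}(x,z)\big)
$$
near the origin. By \eqref{dcirc},
$$
d_M^\circ(0;(u,v,w))\le
(1+\kappa)\big(d^\circ_{\gph F}(0;(u,v))+d^\circ_{\gph G}(0;(u,w))\big).
$$
By \eqref{cones}, the right side is the support function of a weak$^*$ compact
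convex subset of $\Sigma$. This subset must contain $\partial_Cd_M(0)$. \h

\begin{Theorem}\label{suff}
Let $F$ be $L$-PSNC for the cone $L$ in \eqref{L}.

{\rm(i)} One has $N_C(0;M)\subseteq\cl^*\Sigma$. In particular, the product rule
\eqref{prod} holds if $\Sigma$ is weak$^*$ closed.

{\rm(ii)} If $Z=Y$ and $S$ is inner semicontinuous, then
$N_{F+G}\subseteq\cl^*\Gamma$. In particular, the sum rule \eqref{sum} holds if
$\Gamma$ is weak$^*$ closed.
\end{Theorem}
\pf Assertion (i) follows from Lemma \ref{bound} and \eqref{cones}. For (ii), put
$H:=\gph(F+G)$ and $\Lambda(x,y,z):=(x,y+z)$. Then $H=\Lambda(M)$ and
$d_H\circ\Lambda\le d_M$. Every null sequence in $H$ has a subsequence of the form
$\Lambda m_k$ with $m_k\to0$ in $M$. Hence \eqref{dcirc} gives
\begin{equation}\label{image}
d_H^\circ(0;\Lambda\omega)\le d_M^\circ(0;\omega)
\quad\text{for all }\omega\in X\times Y\times Y.
\end{equation}
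If $(x^*,y^*)\in\partial_Cd_H(0)$, it follows that
$(x^*,y^*,y^*)\in\partial_Cd_M(0)\subseteq\Sigma$. Thus
$\partial_Cd_H(0)\subseteq\Gamma$, and \eqref{cones} completes the proof. \h

Closedness can be verified by an argument of Dieudonn\'e's type, as follows.

\begin{Corollary}\label{cor}
Suppose that $L$ is a linear subspace, that one of $F,G$ is $L$-PSNC, and that one
of $F,G$ is Clarke PSNC. Then $\Sigma$ is weak$^*$ closed and \eqref{prod} holds. If
$Z=Y$ and $S$ is inner semicontinuous, then \eqref{sum} holds.
\end{Corollary}
\pf Since $L=-L$, the roles of $F$ and $G$ are symmetric. By Theorem \ref{suff}, it
suffices to show that $\Sigma$ is weak$^*$ closed when $F$ is Clarke PSNC. The space
$L=(X/L^\circ)^*$ lies in $D_C^*F(0)$, so it is finite-dimensional by the
Josefson--Nissenzweig theorem. Let $L'$ be a weak$^*$ closed complement of $L$ in
$X^*$. Both $N_F$ and $N_G$ contain $L\times\{0\}$, so each element of $\Sigma$ has a
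representation with $x_1^*\in L'$. We claim that there is $c>0$ such that all these
representations satisfy
$$
\|x_1^*\|\le c\,\|(x_1^*+x_2^*,y^*,z^*)\|.
$$
Otherwise there are such representations with $\|x_{1k}^*\|=1$ and
$\|(x_{1k}^*+x_{2k}^*,y_k^*,z_k^*)\|\to0$. Every weak$^*$ cluster point of
$(x_{1k}^*)$ then lies in $L\cap L'=\{0\}$. By compactness
$x_{1k}^*\xrightarrow{w^*}0$, which contradicts the Clarke PSNC property. The claim
and the Banach--Alaoglu theorem show that $\Sigma\cap r\B^*$ is weak$^*$ closed for
all $r>0$. By the Krein--\v Smulian theorem, so is $\Sigma$. \h

By Proposition \ref{compare}(iii), the case $L=\{0\}$ of Corollary \ref{cor}
contains \cite[Theorem 4.3]{nhr}. The next example shows that both the qualification
condition and the compactness assumption have been strictly weakened.

\begin{Example}{\rm
(i) Let $F(x):=\{|\la a^*,x\ra|\}$ with $a^*\ne0$. This mapping is Lipschitz and
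$N_F=\R a^*\times\R$. Corollary \ref{cor} applies to every $G$ with
$\pm a^*\in D_C^*G(0)$, although $L=\R a^*\ne\{0\}$.

(ii) In $X=\ell_2$, choose $x_k$ with $\|x_k\|=4^{-k}$, and let $F(x):=\{f(x)\}$,
where
$$
f(x):=\sum_{k\ge1}k^{-1}\max\{0,4^{-k-1}-\|x-x_k\|\}.
$$
The function $f$ is Lipschitz and has strict derivative $0$ at the origin. So
$N_F=\{0\}\times\R$, and Corollary \ref{cor} applies to every $G$. The Mordukhovich
normal cone at $(x_k,f(x_k))$ contains $\pm(u/k,1)$ for all unit vectors $u$, and
hence its convex hull is $\ell_2\times\R$. Therefore $F$ is not PSCNC.}
\end{Example}

\begin{Remark}{\rm
In Asplund spaces, Proposition \ref{compare}(i) turns the assumption of Theorem
\ref{suff} into
\begin{equation}\label{mixed}
F\text{ is PSNC}\quad\text{and}\quad D_M^*F(0)\cap(-D_C^*G(0))=\{0\}.
\end{equation}
In that setting the sufficiency of \eqref{mixed} can also be obtained by
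convexifying Mordukhovich's sum rule \cite[Theorem 3.10]{m}, in the manner of
\cite{nhr}. The new point there is its necessity, which we prove next.}
\end{Remark}

\section{Necessity of the Assumptions in Convexified Calculus}

To prove converses we need mappings $G$ with a prescribed Clarke tangent cone and
with prescribed behavior at nearby points. We obtain their graphs by removing a
sequence of thin holes from the whole space.

\begin{Lemma}\label{holes}
Let $E$ be infinite-dimensional and let $K\subseteq E$ be a closed convex cone. Let
$0<\|e_{k+1}\|\le\|e_k\|/4$ and $0<r_k\le\|e_k\|/4$. Let $Q_k$ be closed convex cones
such that $Q_k=K$ for even $k$ and $\dist(v;Q_k)\to0$ for every $v\in K$. Then there
is a closed set $\Theta\subseteq E$ with the following properties:

{\rm(a)} $\Theta$ contains $E\setminus\bigcup_k\B(e_k;r_k)$, and in particular the
origin and the spheres $\|e\|=\|e_k\|/2$.

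{\rm(b)} $\Theta$ coincides with $e_k+Q_k$ in a neighborhood of $e_k$.

{\rm(c)} $T_C(0;\Theta)=K$.
\end{Lemma}
\pf Take a weak$^*$ null sequence of unit vectors $e_k^*\in E^*$ and put
$$
\nu_k(e):=|\la e_k^*,e\ra|+\frac{\|e\|}{4k},\qquad
V_k:=\Big\{e\ \Big|\ \nu_k(e-e_k)<\frac{r_k}{4k}\Big\},\qquad
\Theta:=E\setminus\bigcup_k\big(V_k\setminus(e_k+Q_k)\big).
$$
The sets $V_k$ are open and lie in the balls $\B(e_k;r_k)$. These balls are
disjoint, miss the spheres in (a), and accumulate only at $0$. So $\Theta$ is closed
and satisfies (a) and (b).

Fix $v\in K$ and $e\in\Theta$. If $e$ lies in none of the balls, then
$T(e;\Theta)=E$: either $e$ is an interior point of $\Theta$, or $e=0$ and we use
the spheres. Suppose that $e\in\B(e_k;r_k)$. If $e\in e_k+Q_k$, then
$Q_k\subseteq T(e;\Theta)$. Otherwise $e\notin V_k$. In this case choose
$\sigma\in\{-1,1\}$ and a unit vector $g$ with $\sigma\la e_k^*,e-e_k\ra\ge0$ and
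$\sigma\la e_k^*,g\ra\ge3/4$. For $v':=v+2\nu_k(v)g$ and $t>0$, one has
$$
\frac{\nu_k(e+tv'-e_k)-\nu_k(e-e_k)}{t}\ge\sigma\la e_k^*,v'\ra-\frac{\|v'\|}{4k}
\ge-\nu_k(v)+2\nu_k(v)\Big(\frac34-\frac14\Big)=0.
$$
Hence $e+tv'\notin V_k$, and so $v'\in T(e;\Theta)$. In both cases
$$
\dist(v;T(e;\Theta))\le\dist(v;Q_k)+2\nu_k(v).
$$
The right side tends to $0$ as $k\to\infty$, so $v\in T_C(0;\Theta)$ by
\eqref{treiman}.

Conversely, let $v\in T_C(0;\Theta)$. Choose $t_k>0$ with
$\B(e_k;kt_k)\subseteq V_k$, and then $v_k\to v$ with $e_k+t_kv_k\in\Theta$. For
large even $k$ we have $v_k\in K$. Thus $v\in K$. \h

For a closed convex cone $K\subseteq X\times Z$, let $\mathcal G(K)$ be the class of
closed-graph mappings $G\colon X\tto Z$ with $0\in G(0)$ and $T_G=K$. This is the
class of mappings with a prescribed Clarke coderivative. For fixed $F$, the cones
$L$ and $\Sigma$ are the same for all $G\in\mathcal G(K)$. We can now prove the main
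result.

\begin{Theorem}\label{main}
Let $X,Y,Z$ be Banach spaces with $X\times Z$ infinite-dimensional, and let
$F\colon X\tto Y$ have closed graph with $0\in F(0)$. Let $K\subseteq X\times Z$ be a
closed convex cone that contains a vector $(\bar u,\bar w)\ne0$ with
$\bar u\in\dom T_F$.

{\rm(i)} The inclusion $N_C(0;M)\subseteq\cl^*\Sigma$ holds for all
$G\in\mathcal G(K)$ if and only if $F$ is $L$-PSNC.

{\rm(ii)} Suppose that $Z\ne\{0\}$, or that $X$ and $Y$ are reflexive. Then the
product rule \eqref{prod} holds for all $G\in\mathcal G(K)$ if and only if $F$ is
$L$-PSNC and $\Sigma$ is weak$^*$ closed.
\end{Theorem}
\pf Sufficiency is Theorem \ref{suff}(i). Steps 1 and 2 prove necessity in (i), and
hence the necessity of the $L$-PSNC property in (ii). Steps 3 and 4 prove the
necessity of closedness. Fix $\bar v$ with $(\bar u,\bar v)\in T_F$, and note that
$-\dom K\subseteq L^\circ$ by \eqref{L}.

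\medskip\noindent\emph{Step 1: choosing the centers of the holes.}
Suppose that $F$ is not $L$-PSNC. Then there are $c>0$ and an $L$-sequence of
$\ve_k$-normal sets $W_k$ at points $a_k=(x_k,y_k)$ with $\dist(0;W_k)>c$. Write
$s_k:=s_{W_k}$. We claim that this sequence can be chosen together with $z_k\to0$ in
$Z$ so that $e_k:=(x_k,z_k)\ne0$ for all $k$. This is clear if $Z\ne\{0\}$, or if
$x_k\ne0$ for infinitely many $k$.

In the remaining case $\bar u\ne0$, and we may assume that all $x_k$ vanish. Choose
$\rho_k\in(0,1/k)$ such that the function $\psi_k$ in \eqref{psi} is nonnegative on
$\gph F\cap\B(a_k;\rho_k)$. Put $t_k:=\rho_k/k$, and take $b_k\to(\bar u,\bar v)$
with $a_k+t_kb_k\in\gph F$. Since $\limsup s_k(-\bar u)\le0$, there are
$0<\eta_k\to0$ with $\psi_k(a_k+t_kb_k)\le t_k\eta_k^2$. For large $k$, Ekeland's
principle gives a point $a_k'=(x_k',y_k')$ within $t_k\eta_k$ of $a_k+t_kb_k$ that
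minimizes $\psi_k+\eta_k\|\cdot-a_k'\|$ on $\gph F\cap\B(a_k;\rho_k)$. For large $k$
this point is interior to the ball, and $x_k'\ne0$ because $x_k'/t_k\to\bar u$. By
subadditivity,
$$
0\le\psi_k(a)-\psi_k(a_k')+\eta_k\|a-a_k'\|
\le s_k(x_k'-x)+(\ve_k+\eta_k)\|a-a_k'\|
$$
for $a=(x,y)\in\gph F$ near $a_k'$. Replacing $(a_k,\ve_k)$ by
$(a_k',\ve_k+\eta_k)$ proves the claim. Passing to a subsequence, we also arrange
that $\|e_{k+1}\|\le\|e_k\|/4$ and $\sqrt{\ve_k}\le c/2$.

\medskip\noindent\emph{Step 2: a mapping for which the inclusion in {\rm(i)} fails.}
Let $Q_k:=K$ for even $k$, and let
$$
Q_k:=\{(u,w)\in X\times Z\mid s_k(-u)+\sqrt{\ve_k}\,\|(u,w)\|\le0\}
\quad\text{for odd }k.
$$
By \eqref{sep}, there are $g_k\in\B$ with $s_k(-g_k)\le-c$. Given $(u,w)\in K$, put
$$
\lambda_k:=2c^{-1}\big(\max\{s_k(-u),0\}+\sqrt{\ve_k}\,\|(u,w)\|\big).
$$
Then $(u+\lambda_kg_k,w)\in Q_k$ for odd $k$, and $\lambda_k\to0$ because
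$-u\in L^\circ$. Lemma \ref{holes} therefore provides a set $\Theta$, which is the
graph of some $G\in\mathcal G(K)$.

The points $m_k:=(x_k,y_k,z_k)$ belong to $M$ and tend to $0$. Choose
$0<\tau_k\to0$ so small that \eqref{normalset} for $W_k$ holds on $\B(a_k;k\tau_k)$
and Lemma \ref{holes}(b) holds on $\B(e_k;k\tau_k)$. If $(u,v,w)\in T_C(0;M)$, there
are $(u_k,v_k,w_k)\to(u,v,w)$ with $m_k+\tau_k(u_k,v_k,w_k)\in M$. For large odd $k$
we then have $(u_k,w_k)\in Q_k$, and so
$$
\sqrt{\ve_k}\,\|(u_k,w_k)\|\le-s_k(-u_k)\le\ve_k\|(u_k,v_k)\|.
$$
Dividing by $\sqrt{\ve_k}$ and passing to the limit gives $(u,w)=0$. Hence
$(\bar u,\bar v,\bar w)$ belongs to $\Sigma^\circ$ but not to $T_C(0;M)$. By
polarity, $N_C(0;M)\not\subseteq\cl^*\Sigma$.

\medskip\noindent\emph{Step 3: closedness when $Z\ne\{0\}$.}
Assume that \eqref{prod} holds on $\mathcal G(K)$. Apply Lemma \ref{holes} with
$Q_k=K$ for all $k$ and with $e_k=(0,z_k)$, where $\|z_k\|=4^{-k}$. Let $G$ have
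graph $\Theta$, and fix $(u,v,w)\in T_C(0;M)$. Testing this vector at the points
$(0,0,z_k)\in M$ with small step sizes, as in Step 2, gives $(u,w)\in K$.

Next let $(x_j,y_j)\to0$ in $\gph F$. For large $j$, choose $k(j)\to\infty$ with
$\|x_j\|\le\|e_{k(j)}\|/2$, and then $z_j'\in Z$ with
$\|(x_j,z_j')\|=\|e_{k(j)}\|/2$. By Lemma \ref{holes}(a), the points
$(x_j,y_j,z_j')$ lie in $M$, and they tend to $0$. Testing $(u,v,w)$ at these points
with arbitrary step sizes shows that $(u,v)\in T_F$. Thus
$T_C(0;M)\subseteq\Sigma^\circ$, and
$$
\cl^*\Sigma\subseteq N_C(0;M)\subseteq\Sigma.
$$

\medskip\noindent\emph{Step 4: closedness when $Z=\{0\}$ and $X,Y$ are reflexive.}
We drop the third coordinate, so that $K\subseteq X$ and
$\Sigma=N_F+K^\circ\times\{0\}$. Fix $\xi\in\cl^*\Sigma$. By reflexivity and
\eqref{clco}, there are countably many $\zeta_i\in N(0;\gph F)$ such that $\xi$ lies
in the norm closure of $\co\{\zeta_i\mid i\ge1\}+K^\circ\times\{0\}$. Each $\zeta_i$
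is the weak limit, as $j\to\infty$, of Fr\'echet normals to $\gph F$ at points
$a_{ij}$. We may assume that $\|a_{ij}\|\le2^{-i-j}$. The set $R$ of the
$X$-components of all these points then has no accumulation point other than $0$.

Since $\bar u\ne0$, there are $(x_k,y_k)\to0$ in $\gph F$ with
$0<\|x_{k+1}\|\le\|x_k\|/4$. Apply Lemma \ref{holes} with $e_k=x_k$, with $Q_k=K$,
and with radii so small that $\B(x_k;r_k)\cap R\subseteq\{x_k\}$. Properties (a) and
(b) give $R\subseteq\Theta$. Hence all $a_{ij}$ belong to
$M=\gph F\cap(\Theta\times Y)$. Fr\'echet normals to $\gph F$ at these points are
also Fr\'echet normals to the subset $M$, so $\zeta_i\in N(0;M)\subseteq N_C(0;M)$.
Testing tangent vectors at $(x_k,y_k)$ with small step sizes gives
$T_C(0;M)\subseteq K\times Y$, that is, $K^\circ\times\{0\}\subseteq N_C(0;M)$. As
$N_C(0;M)$ is a closed convex cone, it contains $\xi$. Now \eqref{prod} yields
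$\xi\in\Sigma$. \h

\begin{Remark}{\rm
All side conditions of Theorem \ref{main} are met after replacing $Z$ by
$Z\times\ell_2$ and $K$ by $K\times\ell_2$. This leaves $L$ unchanged and replaces
$\Sigma$ by $\Sigma\times\{0\}$. Consequently, if a hypothesis on $F$ and $D_C^*G$
guarantees \eqref{prod} and is preserved by adding such a free component, then it
implies the two conditions of the theorem. This is so for all Banach spaces,
including finite-dimensional ones.}
\end{Remark}

We now return to the qualification condition \eqref{qc}, that is, $L=\{0\}$, and let
the coderivative of $G$ vary. The closedness requirement then becomes an explicit
property of $F$ alone.

\begin{Theorem}\label{univ}
Let $X$ be WCG, let $Y$ be a Banach space, and suppose that $\dom T_F$ contains two
linearly independent vectors. The following are equivalent:

{\rm(i)} $F$ is $\{0\}$-PSNC and Clarke PSNC.

{\rm(ii)} The product rule \eqref{prod} holds for every Banach space $Z$ and every
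closed-graph mapping $G\colon X\tto Z$ that satisfies \eqref{qc}.

\noindent If $X$ and $Y$ are reflexive, then $\{0\}$-PSNC means PSNC, and these
statements are also equivalent to:

{\rm(iii)} The sum rule \eqref{sum} holds for every closed-graph mapping
$G\colon X\tto Y$ that satisfies \eqref{qc} and for which $S$ is inner
semicontinuous.
\end{Theorem}
\pf Corollary \ref{cor} shows that (i) implies (ii) and (iii). The assertion about
PSNC is Proposition \ref{compare}(i). If $\dim X<\infty$, then (i) always holds. So
let $\dim X=\infty$, and assume either (ii), or (iii) with reflexive spaces. Fix
linearly independent vectors $u_1,u_2\in\dom T_F$.

Let $D\subseteq X$ be a closed convex cone such that
\begin{equation}\label{quasi}
u_1\in D\quad\text{and}\quad D-\R_+u_1\text{ is dense in }X.
\end{equation}
We claim that $F$ is $\{0\}$-PSNC and that $\Sigma_D:=N_F+D^\circ\times\{0\}$ is
weak$^*$ closed. Indeed, \eqref{L} and \eqref{quasi} give $L=\{0\}$ whenever
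$\dom T_G=D$. Under (ii), apply Theorem \ref{main}(ii) with $Z=\R$ and
$K=D\times\{0\}$. Under (iii), take any closed $\Theta\ni0$ with $T_C(0;\Theta)=D$,
and let $G\colon X\tto Y$ have graph $\Theta\times\{0\}$. Then $S$ is inner
semicontinuous, and \eqref{sum} says that
$N_C(0;\gph F\cap(\Theta\times Y))\subseteq\Sigma_D$. The claim now follows from
Theorem \ref{main}(ii) with $Z=\{0\}$ and $K=D$.

Taking $D=X$, we see that $F$ is $\{0\}$-PSNC. Suppose that $F$ is not Clarke PSNC.
Then there are $(x_k^*,y_k^*)\in N_F$ with $\|x_k^*\|=1$, $x_k^*\xrightarrow{w^*}0$
and $\|y_k^*\|\to0$. Apply Lemma \ref{hump} to $(x_k^*)$ with
$\alpha_k:=\|y_k^*\|+|\la x_k^*,u_1\ra|$. Choose $a^*,b^*\in X^*$ with
$\la a^*,u_1\ra=\la b^*,u_2\ra=1$ and $\la b^*,u_1\ra=0$, and define
$$
p_k^*:=10^{-k}b^*-x_k^*-2\cdot100^{-k}a^*,\qquad
D:=\{u\mid\la p_k^*,u\ra\le0\text{ for all }k\}.
$$
We have $\la p_k^*,u_1\ra\le-100^{-k}<0$ for every $k$. If $u$ lies in the dense set
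of Lemma \ref{hump}, then $\la p_k^*,u\ra<0$ for all but finitely many $k$. Hence
$u+\lambda u_1\in D$ for large $\lambda$. So \eqref{quasi} holds, and $\Sigma_D$ is
weak$^*$ closed.

Let $(u,v)\in\Sigma_D^\circ$, that is, $(u,v)\in T_F$ and $u\in D$. Then
$$
10^{-k}\la b^*,u\ra\le\la x_k^*,u\ra+2\cdot100^{-k}\la a^*,u\ra
\le100^{-k}\big(\|v\|+2\la a^*,u\ra\big)
$$
for all $k$, and so $\la b^*,u\ra\le0$. Thus
$(b^*,0)\in\Sigma_D^{\circ\circ}=\Sigma_D$. Write $b^*=n^*+p^*$ with
$n^*\in(\dom T_F)^\circ$ and $p^*\in D^\circ$. Both summands are nonpositive at
$u_1$ and their sum vanishes there, so $\la p^*,u_1\ra=0$. By \eqref{quasi}, the
functional $p^*$ is nonpositive on a dense set, and hence $p^*=0$. We arrive at the
contradiction $1=\la b^*,u_2\ra=\la n^*,u_2\ra\le0$. \h

The last example shows that PSNC alone cannot replace PSCNC in
\cite[Theorem 4.3]{nhr}, even in Hilbert spaces. It also shows that the number two
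in Theorem \ref{univ} cannot be lowered.

\begin{Example}{\rm
Let $X=\ell_2\times\R\times\R^n$ and $Y=\{0\}$, and let the graph of $F$ be
$$
\Omega_n:=\{(x,r,s)\in X\mid r=\|x\|\}.
$$
Here \eqref{sum} is the intersection rule for Clarke normals. Every Fr\'echet normal
to $\Omega_n$ has the form $(x^*,\lambda,0)$ with $\|x^*\|\le|\lambda|$, so $F$ is
PSNC. The vectors $\pm(u,-1,0)$ with $\|u\|=1$ are Mordukhovich normals at the
origin. Hence $N_F=\ell_2\times\R\times\{0\}$ and $\dim T_F=n$, and $F$ is not Clarke
PSNC.

For $n=2$, Theorem \ref{univ} gives a closed set $\Theta\ni0$ such that
$N_C(0;\Omega_2)\cap(-N_C(0;\Theta))=\{0\}$ and yet
$$
N_C(0;\Omega_2\cap\Theta)\not\subseteq N_C(0;\Omega_2)+N_C(0;\Theta).
$$
Compare \cite[Example 3.19]{bkr2}, which exhibits a sum of Clarke normal cones to
subsets of $\ell_\infty$ that is not weak$^*$ closed. For $n=1$, the cone $N_F$ is a
closed hyperplane, so every convex cone containing it is closed. By Theorem
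\ref{suff}, statement (iii) of Theorem \ref{univ} then holds, although (i) fails.}
\end{Example}

\begin{Remark}{\rm
The WCG assumption in Theorems \ref{convex} and \ref{univ} is used only through
Lemma \ref{hump}, and we do not know whether it can be removed. Theorems \ref{suff}
and \ref{main} do not depend on that lemma.}
\end{Remark}

\end{document}
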